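# Self-Similar Markov Processes with Stationary Increments

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian Markov process with stationary increments cannot have the covariance kernel of fractional Brownian motion unless the Hurst index is $1/2$. We ask what remains of this restriction for processes that are not Gaussian, and find that the answer depends on the dimension. On the line, we classify all self-similar Markov processes with stationary increments, with no assumptions on moments, paths, or transition probabilities. They are the strictly stable Lévy processes, the random straight lines, and a short list of mixtures of these. In the plane, we construct for every Hurst index in $(0,1)$ a continuous self-similar Markov process with stationary increments whose kernel is exactly that of fractional Brownian motion. A real-valued process with all of these properties also exists if self-similarity is required only for the powers of a single scale factor.

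# 1 Introduction

Brownian motion is Markov, has stationary increments, and is self-similar. Fendick [1], [2] studied Gaussian processes with the first two properties and arrived, under smoothness conditions, at the covariance kernel

$$\Gamma(t,s)=s(\alpha-\beta t),\qquad s\le t. \tag{1.1}$$

Theorem 2 of [1] also treats the wide-sense Markov property, which concerns linear predictors. It leaves open what kernels can occur for non-Gaussian processes that are Markov in the ordinary sense.

Here, we take up that question for power-law kernels. For $H>0$, a process $\{X(t):t\ge0\}$ with $X(0)=0$ is called *$H$-sssi* if, for all $s\ge0$ and $c>0$, the process

$$X^{s,c}(u)\equiv c^{-H}\big(X(s+cu)-X(s)\big) \tag{1.2}$$

has the same law as $X$. It is *Markov* if, for each fixed $t$, its values before and after $t$ are conditionally independent given $X(t)$. As in [1], the transition probabilities may depend on time. For $H<1$, a real $H$-sssi process with unit variance at time one has the kernel

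$$R_H(t,s)=\tfrac12\big(t^{2H}+s^{2H}-|t-s|^{2H}\big), \tag{1.3}$$

which is of the form (1.1) only when $H=1/2$. Can a Markov process with stationary increments have the kernel (1.3) for other values of $H$? If so, can it also have the scaling symmetry of that kernel?

Theorem 1 lists all real $H$-sssi Markov processes. Corollary 1 deduces that those with finite variance obey (1.1). Theorem 2 shows that this fails in the plane, where $R_HI$ is the kernel of a continuous $H$-sssi Markov process for every $H\in(0,1)$. Theorem 3 shows that, on the line, $R_H$ is the kernel of a continuous Markov process with stationary increments and only a discrete scaling symmetry. The dimension and the full scaling group are thus both essential to Theorem 1.

The dimension matters for the following reason. If a process with stationary increments is Markov, a single increment must carry all the information in the recent past that bears on the future. In the plane, an increment can store that information in its direction. Proposition 1 shows that a real increment of a self-similar process retains no information about the fine structure of the path near its endpoint.

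Self-similar Markov processes have been studied since Lamperti [3]; see Chaumont, Pantí, and Rivero [4] for the real-valued case. That theory assumes time-homogeneous transitions and the strong Markov property. The general theory of $H$-sssi processes was developed by O'Brien and Vervaat [5] and Vervaat [6]. The closest earlier statement that we know is that of McCauley, Gunaratne, and Bassler [7], who argue that scaling Markov processes with $H\ne1/2$ have non-stationary increments. Their calculation assumes that the process is a square-integrable martingale, so that its increments are uncorrelated from the outset. To our knowledge, Theorems 1–3 are new.

The main outside result that we use is the radial projection theorem of Orponen, Shmerkin, and Wang [8]. We combine it with local linearization, a standard device in work on Falconer's distance problem; see Keleti and Shmerkin [9]. For $H<1$, the graph of the process has dimension above one, and our smoothing estimate is of a kind found in recent work on distance measures [10], [11], [12]. For $H=1$, the graph has the critical dimension one, and we use a gain in additive energy instead. Lemma 3, which supplies that gain, is an elementary relative of the flattening theorem of Khalil [13].

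The constructions use the random projection argument of Hunt and Kaloshin [14] and a Markov chain with a dense set of states, of a type due to Lévy [15]. We claim only the ordinary Markov property for them. Beiglböck, Lowther, Pammer, and Schachermayer [16] used the freedom that this property allows to imitate the marginal laws of Brownian motion.

## 1.1 Organization of the Paper

Section 2 states the classification on the line and derives it from Proposition 1. Section 3 proves that proposition, using path properties from Section 3.1 and an estimate for planar measures from Section 3.2. Section 4 constructs the Markov processes with fractional Brownian kernels and can be read independently.

# 2 Results for Real-Valued Processes

In Sections 2 and 3, $X$ is a real $H$-sssi process. Stationarity of the increments lets us extend it to all $t\in\mathbb R$. It is continuous in probability, and we take a jointly measurable version. Let

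$$V(s,t)\equiv\frac{X(t)-X(s)}{(t-s)^H}\quad\text{for } s<t,\qquad L\equiv\{X(t)=tX(1)\text{ for all rational }t\}.$$

Up to a null set, the event $L$ is unchanged when $X$ is replaced by $X^{s,c}$. A *stable process* will mean a non-deterministic strictly stable Lévy process of index $1/H$.

**Theorem 1:** *A real $H$-sssi process is Markov if and only if its law is a mixture, with weights that may vanish, of the following components:*

1. *for $H<1/2$, the zero process alone;*
2. *for $1/2\le H<1$, the zero process and one stable process;*
3. *for $H=1$, a process $tZ$ and one stable process (a Cauchy process with drift), where the random variable $Z$ has a singular law if the stable process has positive weight;*
4. *for $H>1$, the zero process together with either one stable process, or one increasing and one decreasing stable process.*

Brownian motions are the only stable processes with continuous paths or finite variance, so the following is immediate.

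**Corollary 1:** *A real $H$-sssi Markov process with continuous paths or finite variance is either of the form $tZ$ or a mixture of the zero process and one Brownian motion. When the variance is finite, the kernel is (1.1) with $\alpha\beta=0$.*

The proof of Theorem 1 depends on the next result, which does not assume the Markov property.

**Proposition 1:** *Let $I$ and $J$ be compact intervals with $\max I<\min J$. Almost surely on $L^c$, the following holds. If $\psi_n:\mathbb R\to[-1,1]$ and $w_n:J\to[-1,1]$ are Borel functions and $w_n\to0$ weakly in $L^2(J)$, then*

$$\int_I\int_J\psi_n\big(V(s,t)\big)\,w_n(t)\,dt\,ds\to0. \tag{2.1}$$

*Proof of Theorem 1:* In each listed mixture, the components are Markov and have mutually singular laws at every $t>0$. The value $X(t)$ identifies the component, so the mixture is Markov. For the converse, assume that $X$ is Markov.

*Step 1: the increments are conditionally independent.* Let $\mathcal I$ be the $\sigma$-field of events invariant under the shifts $X\mapsto X^{s,1}$. Let $g$ be a measurable function of $\{X(u):u\ge0\}$ with values in $[0,1]$, and put

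$$M\equiv E[g\mid X(u),\,u\le0],\qquad M_n\equiv E[g\mid X(u),\,-n\le u\le0],\qquad M^0\equiv M-E[M\mid\mathcal I].$$

We regard these as Borel functions of countably many coordinates of the path, so that they can be evaluated at $X^{s,c}$. By martingale convergence, $M_n\to M$ in $L^2$. The Markov property of $X^{-n,1}$ gives $M_n=\psi_n(V(-n,0))$ for a Borel function $\psi_n$ with values in $[0,1]$. Therefore

$$\psi_n\big(V(s,t)\big)=M_n\big(X^{t,(t-s)/n}\big). \tag{2.2}$$

Let $w_n(t)\equiv M^0(X^{t,1/n})$. For $p<q$, the integral $\int_p^qw_n$ has the law of $n^{-1}\int_{np}^{nq}M^0(X^{u,1})\,du$, which tends to zero in $L^2$ by the ergodic theorem. Along a subsequence, therefore, $w_n\to0$ weakly in $L^2(J)$ almost surely. On $L$ the path is unchanged by shifts, so $M^0=0$ and $w_n=0$ almost everywhere there. Taking expectations in (2.1) along the subsequence and using (2.2), we obtain

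$$0=\lim_n\int_I\int_JE\big[M_n(X^{0,t-s})M^0\big]\,dt\,ds=\int_I\int_JE\big[M(X^{0,t-s})M^0\big]\,dt\,ds.$$

The map $c\mapsto M(X^{0,c})$ is continuous in $L^2$, as one sees by approximating $M$ with bounded continuous functions of finitely many coordinates. Shrinking $I$ to $\{0\}$ and $J$ to $\{1\}$ gives $0=E[MM^0]=E[(M^0)^2]$.

Invariant events are, up to null sets, determined by the past. Hence $M=E[g\mid\mathcal I]$. Given $\mathcal I$, the increments of $X$ are thus stationary and independent. By Bühlmann's theorem on exchangeable increments (Theorem 1.19 of Kallenberg [17]), the conditional law $\Pi$ of $X$ given $\mathcal I$ is that of a Lévy process. Let $\Pi_c$ be the image of $\Pi$ under the scaling $X\mapsto X^{0,c}$. Scaling preserves $\mathcal I$, so $\Pi_c$ is stationary in $\log c$, and $M(X^{0,c})=\Pi_c(g)$.

*Step 2: the conditional laws have densities.* Let $\sigma^2$ and $\Lambda$ be the Gaussian variance and the Lévy measure of $\Pi$, and put

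$$U(r)\equiv\sigma^2+\int_{|x|\le r}x^2\Lambda(dx).$$

The same quantity for $\Pi_c$ is $c^{1-2H}U(c^Hr)$. On $L^c$, we have $U(R)>1/R$ for some integer $R$. By the ergodic theorem, the inequality $e^{-n(1-2H)}U(e^{-nH}R)>1/R$ then holds for a set of integers $n$ with a positive density. The ratio of consecutive members of that set tends to one. Since $U$ is monotone, $U(r)\ge r^{2-1/H+o(1)}$ as $r\to0$.

The characteristic function of $X(1)$ under $\Pi$ therefore has modulus at most

$$\exp\big(-\xi^2U(1/|\xi|)/3\big)\le\exp\big(-|\xi|^{1/H-o(1)}\big).$$

Sharpe [18] proved that, if all positive powers of an infinitely divisible characteristic function are integrable, the zero set of the continuous density is empty or a closed half-line. Thus, on $L^c$, the variable $X(1)$ has a conditional density $p_\Pi$ that is positive on some half-line.

Let $E_+$ and $E_-$ be the parts of $L^c$ on which the support of $p_\Pi$ is unbounded above and below, respectively. They cover $L^c$. They are unchanged by scaling, since these properties of a Lévy process do not depend on the time at which it is observed.

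*Step 3: there are at most two non-degenerate conditional laws.* By (2.2),

$$E\big|\psi_n(V(-1,0))-\Pi_{1/n}(g)\big|=E|M_n-M|\to0. \tag{2.3}$$

Let $\Pi'$ be an independent copy of $\Pi$, and let $F$ be the event that both copies belong to $E_+$. Given $\mathcal I$, the variable $V(-1,0)$ has density $p_\Pi$ on $L^c$. So (2.3) and the triangle inequality yield

$$E\Big[1_F\,\big|\Pi_{1/n}(g)-\Pi'_{1/n}(g)\big|\int\min(p_\Pi,p_{\Pi'})\Big]\to0.$$

The integral is positive on $F$. Hence $1_F(\Pi_{1/n}(g)-\Pi'_{1/n}(g))\to0$ in probability. The law of this variable does not depend on $n$, so it vanishes.

As $g$ is arbitrary, $\Pi$ equals one fixed law on $E_+$. That law is invariant under scaling, so it is the law of a stable process. The same holds on $E_-$. On $L$ we have $X(t)=tZ$, and scaling forces $Z=0$ unless $H=1$.

The law of $X$ is therefore a mixture of at most three distinct components. Take $g$ to be the indicator of one of them. This is an invariant variable, determined by the future and unchanged by scaling, so $\Pi_{1/n}(g)=g$. By (2.3), it is a function of $X(0)-X(-1)$. The components thus have mutually singular laws at time one.

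Finally, stable processes exist only for $H\ge1/2$. Their densities are positive on the whole line, except for the monotone ones, which occur only for $H>1$ and have densities positive on $(0,\infty)$ or $(-\infty,0)$. This gives the stated list. ∎

# 3 Increments and Fine Structure

## 3.1 Path Properties

We write $|A|$ for Lebesgue measure and use two principles repeatedly.

- *Transfer.* By Fubini's theorem, a measurable property holds almost surely for $X$ if and only if, almost surely, it holds for $X^{s,1}$ for almost every $s$.
- *Recurrence.* A stationary sequence is almost surely constant on the event that it converges.

A measurable function is approximately continuous almost everywhere. By transfer, $X$ is almost surely approximately continuous at zero.

Our first lemma is a pathwise relative of the results on atoms in O'Brien and Vervaat [5].

**Lemma 1:** *Almost surely on $L^c$,*

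$$Q(u,u',h)\equiv X(u+h)-X(u)-X(u'+h)+X(u')\ne0\quad\text{for almost all }(u,u',h).$$

*In particular, $X$ agrees with each affine function only on a null set.*

*Proof:* Suppose that $Q=0$ on a set of positive measure. Then, for some $t_0$, the set

$$Z\equiv\{(p,q):X(p)+X(q)=X(t_0)+X(p+q-t_0)\}$$

has positive area. Let $(p,q)$ be a density point of $Z$. When $(p+u+h,q+v)$ and $(p+u,q+v+h)$ both lie in $Z$,

$$X(p+u+h)-X(p+u)=X(q+v+h)-X(q+v).$$

Apply this to $u$ and $u'$ with the same $v$. The proportion of $(u,u',h)\in[-r,r]^3$ with $Q(p+u,p+u',h)=0$ then tends to one as $r\to0$. This happens for a set of $p$ of positive measure.

For fixed $p$, these proportions at $r=2^{-n}$, $n\in\mathbb Z$, form a stationary sequence. Recurrence and Fubini's theorem show that $Q=0$ almost everywhere. By continuity in probability, $X$ is then almost surely additive on the rationals, so $L$ occurs.

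If $X$ is affine on a set $F$ of positive measure, then $Q$ vanishes whenever its four time arguments lie in $F$. Such triples have positive measure, which proves the last claim. ∎

Let

$$N_s(r,a)\equiv\big|\{u:|u|\le r,\ |X(s+u)-X(s)|\le a\}\big|.$$

Let $\nu_A$ be the image under $X$ of Lebesgue measure on $A$. The telescoping argument for part (b) below is the one familiar from Furstenberg's dimension conservation [19].

**Lemma 2:** *Almost surely, the following hold for almost every $s$.*

*(a) $N_s(r,r^H)=r^{1+o(1)}$ as $r\to0$.*

*(b) If $H<1$, there is a finite $d(s)$ such that $N_s(1,r)=r^{d(s)+o(1)}$ and $N_s(r,r)=r^{1+(1-H)d(s)+o(1)}$.*

*(c) If $H>1$, the approximate derivative of $X$ at $s$ is zero.*

*Proof:* By transfer we may take $s=0$. Put $n(j,k)\equiv N_0(e^{-j},e^{-kH})$, which is positive by approximate continuity.

(a) The sequence $\xi_k\equiv k+\log n(k,k)$ is stationary, and $\xi_{k+1}-\xi_k\le1$. By the ergodic theorem, $\xi_k/k$ converges almost surely in $[-\infty,1]$. It tends to zero in probability, so the limit is zero. Monotonicity gives (a).

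(b) Let $f_{i,l}\equiv\log\big(n(i,i+l)/n(i+1,i+l)\big)\ge0$. The array is stationary in $i$. For $s\in[0,1/e]$ and $B\equiv[X(s)-a,X(s)+a]$,

$$\frac{N_s(1,a)}{N_s(1/e,a)}\le\frac{\nu_{[-1,2]}(B)}{\nu_{[0,1/e]}(B)}.$$

Apply the weak-type maximal inequality for measures on the line and average over $s$. This gives $P(\sup_lf_{0,l}>y)\le Ce^{-y}$, so $\sup_lf_{0,l}$ is integrable.

Next, for almost every $s\in[-1,1]$, the differentiation theorem for measures shows that $\nu_J(B)/\nu_{[-2,2]}(B)$ has a positive limit as $a\to0$, for every rational interval $J\subset[-2,2]$ containing $s$. The limits are monotone in $J$. Squeezing $[s-r,s+r]$ between rational intervals, we find that $N_s(r,a)/N_s(r/e,a)$ converges for all but countably many $r\in(0,1)$. By Fubini's theorem this holds almost surely for some fixed $(s,r)$, and hence by (1.2) for $(s,r)=(0,1)$.

Thus $f_{i,l}\to f_{i,\infty}$ as $l\to\infty$. Applying the ergodic theorem to $\sup_{l\ge l_0}|f_{i,l}-f_{i,\infty}|$ and letting $l_0\to\infty$ shows that $\sum_{i<k}|f_{i,k-i}-f_{i,\infty}|=o(k)$. Let $\kappa$ be the ergodic average of $f_{i,\infty}$. Then, uniformly in $0\le j\le k$,

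$$\log n(j,k)=\log n(k,k)+\sum_{i=j}^{k-1}f_{i,k-i}=-k+\kappa(k-j)+o(k).$$

Taking $j=0$ and $j=kH+O(1)$ proves (b) with $d=(1-\kappa)/H$.

(c) Fix $\varepsilon>0$. Let $W_n$ be the least $w\ge0$ for which

$$\big|\{u:|u|\le e^{-n},\ |X(u)|>e^{w-nH}\}\big|\le\varepsilon e^{-n}.$$

This sequence is stationary, and approximate continuity gives $W_n\le nH$ for large $n$. Tanny [20] proved that $\limsup W_n/n$ is almost surely $0$ or $\infty$ for any nonnegative stationary sequence. Hence $W_n=o(n)$ and $e^{W_n-nH}=o(e^{-n})$. Since $\varepsilon$ is arbitrary, (c) follows. ∎

The next lemma makes Lemma 1 quantitative.

**Lemma 3:** *Almost surely on $L^c$, almost all of $\mathbb R$ is covered by countably many Borel sets $A$, each with the following property for some $\eta>0$. For all sufficiently small $\delta$, all dyadic intervals $J$ with $|J|\ge\delta^{2/3}$, and all real $\tau$,*

$$\big|\{(t_1,t_2,t_3)\in J^3:\ t_1,\dots,t_4\in A,\ |\Delta|\le\delta^H\}\big|\le\delta^\eta|J|^3, \tag{3.1}$$

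*where $t_4\equiv t_1+t_2-t_3+\tau$ and $\Delta\equiv X(t_1)+X(t_2)-X(t_3)-X(t_4)$.*

*Proof:* For an integer $a\ge1$, call a path $x$ *good* if

$$\big|\{u:|u|\le3,\ |x(u)|>a\}\big|\le1/8 \tag{3.2}$$

and

$$\big|\{(u,u',h)\in[-1,1]^3:|x(u+h)-x(u)-x(u'+h)+x(u')|\le1/a\}\big|\le2^{-23}. \tag{3.3}$$

By Lemma 1, the probability that $L^c$ occurs and $X$ is not good tends to zero as $a\to\infty$.

For each $a$, choose a power $K$ of two with $K^H\ge20a^2$, and let $r_i\equiv K^{-i}$. Call $s$ *good at level $i$* if $X^{s,r_i}$ is good. The ergodic theorem and Markov's inequality show that, almost surely on $L^c$, there is an $a$ for which the levels where $0$ is not good have frequency below $1/50$. By transfer, almost every $s$ lies in one of the sets

$$A=A(a,n_0)\equiv\{s:\text{for all }n\ge n_0,\ s\text{ fails to be good at no more than }n/50\text{ of the levels }0,\dots,n\}.$$

Fix the path and such a set. Let $n\equiv\lfloor\log_K(1/\delta)\rfloor$, and let $\mathcal R$ be the set of integers $i$ with $0.7n\le i<n$. For small $\delta$ and $i\in\mathcal R$, we have $\delta\le r_{i+1}<r_i\le|J|$.

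Let $\mathbf P$ be the uniform law on $J^3$, and let $\mathcal G_i$ be generated by the dyadic cubes of side $r_i$. Put

$$C_i\equiv\{|\Delta|\le5ar_{i+1}^H\},\qquad E_i\equiv\{\mathbf P(C_i\mid\mathcal G_i)\le1/32,\ \ \mathbf P(C_i\mid\mathcal G_{i+1})\ge1/2\}.$$

Then $E_i\in\mathcal G_{i+1}$, and $\mathbf P(E_i\mid\mathcal G_i)\le1/16$ by Markov's inequality. Consequently,

$$\mathbf P(\text{at least half of the }E_i,\ i\in\mathcal R,\text{ occur})\le2^{|\mathcal R|}16^{-|\mathcal R|/2}=2^{-|\mathcal R|}, \tag{3.4}$$

where $|\mathcal R|$ is the number of elements of $\mathcal R$.

Consider a point of the set in (3.1). For all but at most $n/10$ of the indices $i\in\mathcal R$, the time $t_1$ is good at level $i$ and all four times are good at level $i+1$. We show that $E_i$ holds at the point for each such $i$.

On the cube of side $r_{i+1}$ containing the point, each of the four times has density at most $1/r_{i+1}$ and moves by at most $3r_{i+1}$. By (3.2), each of the four terms of $\Delta$ changes by more than $ar_{i+1}^H$ with probability at most $1/8$. Hence $\mathbf P(C_i\mid\mathcal G_{i+1})\ge1/2$.

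On the cube of side $r_i$, freeze the third coordinate and rescale. Then $r_i^{-H}\Delta$ takes the form $x(u)+x_1(v)+x_2(u+v)$. Here $x=X^{t_1,r_i}$, the variables $u$ and $v$ range over unit intervals, and the first of these intervals lies in $[-1,1]$. Let $p$ be the area on which this expression has modulus at most $1/(4a)$.

The Cauchy–Schwarz inequality in the variable $u+v$ shows that

$$|x(u+h)-x(u)+x_1(v-h)-x_1(v)|\le1/(2a)$$

on a set of triples $(u,v,h)$ of measure at least $p^2/2$, with $|h|\le1$. A second application, in the variables $(v,h)$, shows that the set in (3.3) has measure at least $p^4/8$. So $p\le1/32$. Since $5aK^{-H}\le1/(4a)$, this gives $\mathbf P(C_i\mid\mathcal G_i)\le1/32$.

For large $n$, the set in (3.1) is therefore contained in the event in (3.4). Finally, $2^{-|\mathcal R|}\le\delta^\eta$ for a suitable $\eta>0$ and all small $\delta$. ∎

## 3.2 Measures on the Graph

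Let $\rho_j\equiv4^{-j}$ and $\delta_j\equiv8^{-j}$. For a finite measure $\mu$ on the plane and a dyadic square $B$ of side $\rho_j$ with $\mu(B)>0$, let $\mu_B$ be the normalized restriction of $\mu$ to $B$. Define its additive energy by

$$\mathcal E(B)\equiv\mu_B^{\otimes4}\{\|z_1+z_2-z_3-z_4\|_\infty\le\delta_j\}.$$

We call $\mu$ *admissible* if it has the following two properties.

- It has compact support, gives mass $O(r)$ to discs of radius $r$, and gives no mass to lines.
- For some $\eta>0$ and $\mu$-almost every $z$, the square $B$ of side $\rho_j$ containing $z$ satisfies, for all large $j$,

$$\mathcal E(B)\le2^{-j(1+\eta)}. \tag{3.5}$$

The *graph measure* of a set $A$ is the image of Lebesgue measure on $A$ under $t\mapsto(t,X(t))$.

**Lemma 4:** *Let $H\le1$. Almost surely on $L^c$, every bounded interval can be partitioned, up to a null set, into countably many Borel sets with admissible graph measures.*

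*Proof:* Partition the interval into sets $A$ on which $X$ is bounded and (3.1) holds. These conditions pass to subsets. The graph measure $\mu$ of $A$ has the first property of admissibility, by Lemma 1.

Let $\mu^*$ be the graph measure of $\mathbb R$, and let $3B$ be the concentric triple of $B$. The squares of side $\rho_j$ with $\mu(B)<j^{-2}\mu^*(3B)$ have total $\mu$-mass $O(j^{-2})$. By the Borel–Cantelli lemma, for almost every $s\in A$ and all large $j$, the square containing $(s,X(s))$ satisfies

$$\mu(B)\ge j^{-2}\mu^*(3B). \tag{3.6}$$

Suppose that $H=1$. Then (3.6) and Lemma 2(a) give $\mu(B)\ge\rho_j^{1+o(1)}$. Integrating (3.1) over $|\tau|\le\delta_j$ gives $\mu(B)^4\mathcal E(B)\le2\delta_j^{1+\eta}\rho_j^3$. Hence $\mathcal E(B)\le2^{-j(1+3\eta)+o(j)}$, and (3.5) follows.

Suppose that $H<1$. We first show that $d(s)>0$ almost everywhere. For a unit dyadic interval $J$ and a real $x$, let

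$$F\equiv\{t\in A\cap J:|X(t)-x|\le\delta^H/4\}.$$

The triples in $F^3$ with $t_1+t_2-t_3\in F$ have measure $\|1_F*1_F\|_2^2\ge|F|^4/2$. So (3.1) gives $|F|\le2\delta^{\eta/4}$. For almost every $s\in A\cap J$, the differentiation theorem for measures bounds $N_s(1,r)$, as $r\to0$, by a constant times $\nu_{A\cap J}([X(s)-r,X(s)+r])$. Therefore $d(s)>0$.

By Lemma 2(b), we may now refine the partition so that, on each set $A$, for some $\eta'>0$ and $j_0$,

$$N_s(2\delta_j,2\delta_j)\le2^{-j(1+\eta')}N_s(\rho_j,\rho_j)\quad\text{for all }s\in A\text{ and }j\ge j_0.$$

The bound (3.6) applies equally to the refined sets. Consider a square of side $2\delta_j$ that contains a point $(s,X(s))\in B$ with $s\in A$. Its $\mu$-mass is at most $N_s(2\delta_j,2\delta_j)\le2^{-j(1+\eta')}\mu^*(3B)$. By (3.6), $\mathcal E(B)\le j^22^{-j(1+\eta')}$, and (3.5) follows again. ∎

We will use the following result of Orponen, Shmerkin, and Wang [8]. It is the case of Frostman exponent one of their thin-tubes corollary in Section 2 of that paper. Their hypothesis that all sufficiently narrow strips have small mass follows here by compactness.

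*Let $\mu$ and $\mu'$ be probability measures on the plane with disjoint compact supports. Suppose that both give mass $O(r)$ to discs of radius $r$ and no mass to lines. For every $\sigma<1$ and $\varepsilon>0$, there are a constant $C$ and a Borel set $G$ with $(\mu\times\mu')(G)\ge1-\varepsilon$ such that, for every strip $T$ of width $r$,*

$$\mu'\{z'\in T:(z,z')\in G\}\le Cr^\sigma\ \text{ if }z\in T,\qquad\mu\{z\in T:(z,z')\in G\}\le Cr^\sigma\ \text{ if }z'\in T. \tag{3.7}$$

For $z=(t,x)$ and $z'=(t',x')$ with $t<t'$, let $\Phi(z,z')\equiv(x'-x)/(t'-t)^H$.

**Lemma 5:** *Let $\mu$ and $\mu'$ be admissible, with $t'-t$ bounded below by a positive constant on the product of their supports. If $|w_n|\le1$ and $w_n\to0$ weakly in $L^2(\mu')$, then the image of $\mu\times w_n\mu'$ under $\Phi$ tends to zero in total variation.*

*Proof:* Normalize both measures and let $m\equiv\mu\times\mu'$. Take a common $\eta\le1$ in (3.5), and put $\sigma\equiv1-\eta/4$. Given $\varepsilon>0$, choose $j_0$ and a subset $G$ of the support of $m$ with $m(G)\ge1-\varepsilon$, such that (3.7) holds and both coordinates of every point of $G$ satisfy (3.5) for all $j\ge j_0$. Constants $C$ below may depend on these choices, but not on $j$ or on the weight $w$.

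A *cell* of level $j$ is a product $P=B\times B'$ of dyadic squares of side $\rho_j$. For $j\ge j_0$, let $\Omega_j$ be the union of those cells of level $j$ which, together with all their ancestors of level at least $j_0$, satisfy $m(P\cap G)\ge m(P)/2>0$. These sets decrease to a set $\Omega_\infty$ with $m(\Omega_\infty)\ge1-2\varepsilon$.

Fix $w$ with $|w|\le1$. Let $\nu$ be the image of $\mu\times w\mu'$ under $\Phi$, and let $\nu_j$ be the image of its restriction to $\Omega_j$. Choose a Schwartz function $\varphi$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\varphi_j\equiv\delta_j^{-1}\varphi(\cdot/\delta_j)$ and $k_j\equiv\varphi_{j+1}-\varphi_j$. We claim that

$$\|k_j*\nu_j\|_1\le C2^{-j\eta/4}. \tag{3.8}$$

For a cell $P$ of level $j$, let $F(P)$ be the $L^1$ norm of the convolution of $k_j$ with the image of $\mu_B\times w\mu'_{B'}$. Take $(z_0,z_0')\in P\cap G$, and put

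$$v_0\equiv H\,\frac{x_0'-x_0}{t_0'-t_0},\qquad\pi_v(t,x)\equiv x-vt.$$

For any $v$ with $|v-v_0|\le\rho_j$, Taylor's formula on the part of $P$ in the support of $m$ gives

$$\Phi(z,z')=\text{const}+(t_0'-t_0)^{-H}(\pi_vz'-\pi_vz)+O(\rho_j^2).$$

Dropping the error term changes $F(P)$ by at most $C\rho_j^2\|k_j'\|_1\le C2^{-j}$.

The linearized image lies in an interval of length $C\rho_j$. Outside the $\rho_j$-neighborhood of that interval, its convolution with $k_j$ has $L^1$ norm at most $C2^{-j}$. Inside, we use the Cauchy–Schwarz inequality and Plancherel's theorem. The result is

$$F(P)^2\le C\big(4^{-j}+e_B(v)+e'_{B'}(v)\big), \tag{3.9}$$

where

$$e_B(v)\equiv\rho_j\int_{C^{-1}\le\delta_j|\xi|\le C}|\widehat{\mu_B}(-v\xi,\xi)|^4\,d\xi,$$

and $e'_{B'}$ is defined in the same way from $w\mu'_{B'}$.

The relevant values of $v$ lie in a fixed bounded interval. Changing variables,

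$$\int e_B(v)\,dv\le C\rho_j\delta_j\int_{|\zeta|\le C/\delta_j}|\widehat{\mu_B}(\zeta)|^4\,d\zeta\le C\rho_j\delta_j^{-1}\mathcal E(B)\le C2^{-j\eta}. \tag{3.10}$$

The second inequality is Plancherel's theorem for $\mu_B*\mu_B$, smoothed over a square whose side is a small multiple of $\delta_j$. Since $|w|\le1$, the same bound holds for $e'_{B'}$.

Now average (3.9) over $|v-v_0|\le\rho_j$ and integrate over $(z_0,z_0')\in G$. For fixed $z_0$ and $v$, the condition $|v_0-v|\le\rho_j$ confines $z_0'$ to a strip of width $C\rho_j$ through $z_0$. By (3.7) and (3.10), the term $e_B$ contributes at most

$$C\rho_j^{\sigma-1}2^{-j\eta}=C2^{-j\eta/2}.$$

The term $e'_{B'}$ is treated by fixing $z_0'$ instead. Regarding $F$ as a function constant on cells, we have $\int_GF^2\,dm\le C2^{-j\eta/2}$. Then (3.8) follows from

$$\|k_j*\nu_j\|_1\le\sum_{P\subset\Omega_j}m(P)F(P)\le2\int_GF\,dm.$$

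To finish, sum the identity

$$\varphi_{i+1}*\nu_{i+1}-\varphi_i*\nu_i=k_i*\nu_i+\varphi_{i+1}*(\nu_{i+1}-\nu_i)$$

over $i\ge j$. We have $\sum_i\|\nu_{i+1}-\nu_i\|\le2\varepsilon$, and $\varphi_i*\nu_i\to\nu_\infty$ weakly. Both $\nu_j$ and $\nu_\infty$ are within $2\varepsilon$ of $\nu$. Hence, uniformly in $w$,

$$\|\nu-\varphi_j*\nu\|\le(2+4\|\varphi\|_1)\,\varepsilon+C2^{-j\eta/4}.$$

For fixed $j$ and $w=w_n$, the function $\varphi_j*\nu$ tends to zero pointwise by weak convergence, and hence in $L^1$ by domination. Let $n\to\infty$, then $j\to\infty$, then $\varepsilon\to0$. ∎

*Proof of Proposition 1:* For $H\le1$, partition $I$ and $J$ as in Lemma 4. Lemma 5 gives (2.1) on each product of pieces, and dominated convergence gives it on $I\times J$.

For $H>1$, fix $t\in J$. By Lemma 2(c), the function $s\mapsto V(s,t)$ has approximate derivative $HV(s,t)/(t-s)$ almost everywhere on $I$. By Lemma 1, this derivative is nonzero almost everywhere. Up to a null set, $I$ is then a countable union of sets on which the function is Lipschitz with nonzero derivative; see Theorem 3.1.8 of Federer [21]. By the area formula, the image of Lebesgue measure on $I$ has a density $\ell_t$.

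The map $t\mapsto\ell_t$ is Bochner integrable with values in $L^1(\mathbb R)$. Approximating it by simple functions shows that $\int_Jw_n(t)\ell_t\,dt\to0$ in $L^1(\mathbb R)$, which implies (2.1). ∎

# 4 Markov Processes with Fractional Brownian Kernels

## 4.1 Processes in the Plane

**Theorem 2:** *For every $H>0$, there is an $\mathbb R^2$-valued $H$-sssi Markov process with continuous paths whose increments are not exchangeable. For $H<1$, it can be chosen to have finite moments of all orders, mean zero, and*

$$E\big[X(t)X(s)^T\big]=R_H(t,s)\,I.$$

The process is a sum over scales, like a Weierstrass function, driven by independent Markov chains. Its value at any fixed positive time will determine the states of all the chains. The proof depends on two lemmas.

Fix $\gamma>1$, with $\gamma<1/H$ if $H<1$. For a dyadic rational $q$, let $\ell(q)$ be the least integer $\ell\ge0$ with $2^\ell q\in\mathbb Z$. Let $\pi$ be the probability law on the dyadic points of $\mathbb T\equiv\mathbb R/\mathbb Z$ with $\pi(q)$ proportional to $2^{-\gamma\ell(q)}$.

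**Lemma 6:** *There is a stationary Markov process $Y$ on $\mathbb T$ with continuous paths and marginal law $\pi$ such that*

*(a) $P(Y\text{ is not constant on }[0,u])\le Cu^{1-1/\gamma}$;*

*(b) $\|\operatorname{dist}(Y(u),Y(0))\|_p\le C_pu^{1/\gamma}$ for every finite $p$;*

*(c) $\lim_{u\to\infty}P(Y(u)=Y(0))<1$.*

*Proof:* Give each dyadic rational $q\in\mathbb R$ an independent exponential holding time $\tau_q$ with mean $2^{-\gamma\ell(q)}$. For a dyadic starting point $q_0$, the function $x\mapsto\sum_{q_0\le q<x}\tau_q$ is finite, strictly increasing, and unbounded. Let $Y$ be its continuous inverse, reduced modulo one.

The holding intervals cover almost every time, and $\tau_{q_0}$ has a density. So at each fixed time, $Y$ is almost surely at a dyadic point. The lack of memory of the holding times gives the Markov property.

The process regenerates after each circuit, and the circuit time has a density and a finite mean. By the renewal theorem, the law of $Y(u)$ converges in total variation to $\pi$ from every starting point. Thus $\pi$ is invariant and (c) holds. Part (a) follows from

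$$\sum_q\pi(q)\min\big(1,u2^{\gamma\ell(q)}\big)\le Cu^{1-1/\gamma}.$$

For (b), we may assume $u\le1$. Choose $\ell$ with $2^{-\gamma(\ell+1)}<u\le2^{-\gamma\ell}$. To advance by more than $(k+1)2^{-\ell}$ in time $u$, the process must spend at most time $u$ at each of the next $k$ points of $2^{-\ell}\mathbb Z$. This has probability at most $(1-1/e)^k$. ∎

Let $b>1$ be a large constant and put $\theta\equiv b^{-H}$. Give $S\equiv\mathbb T^{\mathbb N}$ the metric $\sum_{k\ge0}\theta^k\operatorname{dist}(x_k,y_k)$. For $x\in\mathbb T^{\mathbb Z}$, write $x^{(n)}\equiv(x_n,x_{n-1},\dots)\in S$. If $x$ and $y$ agree at all sufficiently negative indices, then

$$m(x,y)\equiv\sum_{n\in\mathbb Z}\theta^n\big(\delta_{x^{(n)}}-\delta_{y^{(n)}}\big) \tag{4.1}$$

is a finite signed measure on $S$.

Let $A\equiv1+4\sum_q\pi(q)\ell(q)$, which is finite. Let $\mathcal M_N$ be the set of measures (4.1) for which $x\ne y$ have dyadic entries and satisfy the following conditions:

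- $x_n=y_n$ for $n<-N$;
- the sequence $x_{-1},x_{-2},\dots$ is not eventually periodic;
- $\sum_{|n|\le k}\big(\ell(x_n)+\ell(y_n)\big)\le Ak$ for all $k\ge N$.

Put $\mathcal M\equiv\bigcup_N\mathcal M_N$.

For such a pair, let $n_0$ be the first index at which $x$ and $y$ differ. The terms of (4.1) with $n<n_0$ vanish. By aperiodicity, the points $x^{(n)}$ and $y^{(n)}$ with $n\ge n_0$ are all distinct. Reading off the atoms and their weights shows that

$$\text{for }a\in(\theta,1],\text{ the measure }a\,m(x,y)\text{ determines }a,\ x,\text{ and }y. \tag{4.2}$$

The set $\mathcal M$ is uncountable, and each line through the origin in the space of measures contains only countably many of its members.

For $k\ge N$, split $\mathcal M_N$ into classes according to the values $(x_n,y_n)_{|n|\le k}$. There are at most $2^{Ak+4k+2}$ possible sequences of levels $\ell$, and each allows at most $2^{Ak}$ sequences of values. So there are at most $C_0^k$ classes, where $C_0$ depends only on $\gamma$.

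For a Lipschitz function $f$, write $m(f)\equiv\int f\,dm$. If $m$ and $m'$ are in the same class, then

$$|m(f)-m'(f)|\le C_N\big(\sup|f|+\operatorname{Lip}f\big)\,\theta^k. \tag{4.3}$$

Indeed, the terms with $n>k$ contribute $O(\theta^k)$, and each term with $-N\le n\le k$ contributes $O(\theta^{2n+k})$. We now fix $b$ so large that $C_0^2\theta<1$.

**Lemma 7:** *There is a Lipschitz function $f:S\to\mathbb R^2$ such that $m(f)$ and $m'(f)$ are linearly independent whenever $m,m'\in\mathcal M$ are. For such an $f$, the vector $a\,m(f)$ determines the measure $am$, for $a>0$ and $m\in\mathcal M$.*

*Proof:* Choose real Lipschitz functions $f_i$ with dense linear span in $C(S)$ and $\sum_i(\sup|f_i|+\operatorname{Lip}f_i)\le1$. Let $f\equiv\sum_iG_if_i$, where the $G_i$ are independent and uniform on the unit disc.

Every linearly independent pair belongs to one of the countably many sets

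$$\mathcal P\equiv\{(m,m')\in\mathcal M_N^2:|m(f_i)m'(f_l)-m(f_l)m'(f_i)|\ge1/N\}.$$

Split $\mathcal P$ into at most $C_0^{2k}$ classes, and take a representative from each. By (4.3), if $\det(m(f),m'(f))$ vanishes somewhere in a class, it is $O(\theta^k)$ at the representative.

At a representative, conditioning on all the coefficients except $G_i$ and $G_l$ shows that $(m(f),m'(f))$ has a bounded density with bounded support in $\mathbb R^4$. The bounds are uniform over $\mathcal P$. The determinant is therefore $O(\theta^k)$ with probability $O(\theta^k)$. Since $C_0^{2k}\theta^k\to0$, almost every $f$ has the first property.

In particular, $m(f)\ne0$ for every $m\in\mathcal M$. If $a\,m(f)=a'm'(f)$, then $m$ and $m'$ are proportional. So $am-a'm'$ is a multiple of $m$ with integral zero, and it vanishes. ∎

*Proof of Theorem 2:* Let $Y_n$, $n\in\mathbb Z$, be independent copies of $Y$. Let $c\equiv b^U$, where $U$ is an independent uniform variable on $[0,1)$. With $f$ from Lemma 7, define

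$$D_n(t)\equiv Y_n(cb^nt),\qquad m_t\equiv m\big(D(t),D(0)\big),\qquad X(t)\equiv c^{-H}m_t(f). \tag{4.4}$$

By Lemma 6(a) and the Borel–Cantelli lemma, on each bounded time interval all the $D_n$ with sufficiently negative $n$ are constant. Thus

$$X(t)=\sum_{n\in\mathbb Z}(cb^n)^{-H}\Big(f\big(D^{(n)}(t)\big)-f\big(D^{(n)}(0)\big)\Big) \tag{4.5}$$

converges locally uniformly, and $X$ is continuous.

Given $c$, the process $D$ is stationary, so $X$ has stationary increments. Multiplication by a positive constant preserves the law of the set $\{cb^n:n\in\mathbb Z\}$. After re-indexing the $Y_n$, formula (4.5) then shows that $X$ is $H$-sssi.

Fix $t>0$. Given $c$, the entries of $D(t)$ are independent with law $\pi$, as are those of $D(0)$. The law of large numbers and Lemma 6(c) show that $m_t\in\mathcal M$ almost surely. By Lemma 7 and (4.2), $X(t)$ is almost surely an injective Borel function of

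$$\Xi(t)\equiv\big(c,D(0),D(t)\big).$$

The two variables therefore generate the same completed $\sigma$-field. Since $\Xi$ is Markov and $X(0)=0$, the process $X$ is Markov.

In the same way, $X(2)-X(1)$ determines $(c,D(1),D(2))$. The final state read from the first unit increment always equals the initial state read from the second. If the two increments were exchangeable, we would have $D(2)=D(0)$ almost surely, which is false.

Now let $H<1$. By Lemma 6(b), the $n$th term of (4.5) at $t=1$ has $L^p$ norm at most $C\theta^n\min(1,b^{n/\gamma})$. This is summable because $1/\gamma>H$. Each term has mean zero given $c$. So $X$ is centered and has moments of all orders.

By Lemma 7, $X(1)$ is not concentrated on a line through the origin. After composing $f$ with an invertible linear map, we may assume that $E[X(1)X(1)^T]=I$. Stationarity of the increments and scaling then show that the kernel $\Gamma(t,s)$ has symmetric part $R_H(t,s)I$.

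It remains to remove the antisymmetric part. Let $\Theta$ be the set of polar angles of the vectors $m(f)$ with $m\in\mathcal M$. By (4.3), the angles coming from $\{m\in\mathcal M_N:|m(f)|\ge1/N\}$ are covered by $C_0^k$ arcs of length $O(\theta^k)$. Since $C_0^2\theta<1$, the set $\Theta+\Theta$ is null. Choose $\phi_0\notin\Theta+\Theta$, and let $\mathsf R$ be the reflection $\phi\mapsto\phi_0-\phi$.

Toss an independent fair coin to choose between $X$ and $\mathsf RX$. The angle of any increment almost surely reveals the coin. The mixture is therefore Markov, and its increments are still not exchangeable. It is continuous and $H$-sssi. Conjugation by a reflection reverses the sign of an antisymmetric $2\times2$ matrix, so its kernel is

$$\tfrac12\big(\Gamma+\mathsf R\Gamma\mathsf R^T\big)=R_HI.\qquad∎$$

## 4.2 Processes on the Line

By Theorem 1, the process (4.4) has no non-trivial real projection that is Markov. The continuously distributed amplitude $c^{-H}$ spreads the values too widely for a projection to be injective. Our last result replaces that amplitude by one taking values in a thin set, without changing the second moments.

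**Theorem 3:** *For every $H\in(0,1)$, there is a real Markov process $X$ with $X(0)=0$, continuous paths, stationary increments, mean zero, and covariance kernel $R_H$. It can be chosen so that $X(b\,\cdot)$ and $b^HX(\cdot)$ have the same law for some $b>1$.*

*Proof:* Use the construction (4.4), with $f$ normalized as above and without the coin. Choose an uncountable compact set $\mathcal K\subset(\theta,1]$ of box dimension zero, and an injective Borel map $a:[1,b)\to\mathcal K$. Put

$$\mathcal S\equiv\{a'\,m(f):a'\in\mathcal K,\ m\in\mathcal M\}.$$

By (4.3), $\mathcal S-\mathcal S$ is a countable union of sets, each covered for large $k$ by $C_0^{2k}e^{o(k)}$ discs of radius $O(\theta^k)$. It therefore has zero length, and the directions of its nonzero points form a null set. Choose a unit vector $v$ orthogonal to none of those points. Then $z\mapsto v^Tz$ is injective on $\mathcal S$.

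Reweight the law of $c$ by the density $\lambda^{-2}c^{-2H}a(c)^{-2}$, where $\lambda>0$ normalizes it, and define

$$\tilde X(t)\equiv\lambda\,a(c)\,v^Tm_t(f).$$

For $t>0$, the value $\tilde X(t)$ almost surely determines $a(c)\,m_t(f)$. By Lemma 7 and (4.2), it then determines $\Xi(t)$. So $\tilde X$ is Markov.

Given $c$, the process is continuous and centered, and has stationary increments. Shifting the index $n$ by one gives the scaling relation for the factor $b$. Finally, with the expectation on the left taken under the new law and that in the middle under the old one,

$$E\big[\tilde X(t)\tilde X(s)\big]=E\big[c^{-2H}\,v^Tm_t(f)\;v^Tm_s(f)\big]=R_H(t,s).\qquad∎$$

# References

[1] K. Fendick, Covariance kernels of Gaussian Markov processes, arXiv:1501.02229, 2015.

[2] K. Fendick, Gaussian fluid queue with autocorrelated input, arXiv:1104.4741, 2011.

[3] J. Lamperti, Semi-stable Markov processes I, *Z. Wahrsch. Verw. Gebiete* 22, 1972.

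[4] L. Chaumont, H. Pantí, and V. Rivero, The Lamperti representation of real-valued self-similar Markov processes, *Bernoulli* 19, 2013.

[5] G. L. O'Brien and W. Vervaat, Marginal distributions of self-similar processes with stationary increments, *Z. Wahrsch. Verw. Gebiete* 64, 1983.

[6] W. Vervaat, Sample path properties of self-similar processes with stationary increments, *Ann. Probab.* 13, 1985.

[7] J. L. McCauley, G. H. Gunaratne, and K. E. Bassler, Hurst exponents, Markov processes, and fractional Brownian motion, *Physica A* 379, 2007.

[8] T. Orponen, P. Shmerkin, and H. Wang, Kaufman and Falconer estimates for radial projections and a continuum version of Beck's theorem, *Geom. Funct. Anal.* 34, 2024.

[9] T. Keleti and P. Shmerkin, New bounds on the dimensions of planar distance sets, *Geom. Funct. Anal.* 29, 2019.

[10] B. Liu, Lebesgue measure of distance sets with regular pins and multi-scale Mizohata–Takeuchi-type estimates, preprint, 2026.

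[11] G. Cheng, X. Fang, M. Li, H. Qu, and C. Xiao, A quantitative form of the planar Falconer distance theorem, arXiv:2610.22222.

[12] Regularity of distance measures for positively curved norms above the Falconer threshold, arXiv:2612.48827.

[13] O. Khalil, Exponential mixing via additive combinatorics, arXiv:2305.00527.

[14] B. R. Hunt and V. Yu. Kaloshin, Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces, *Nonlinearity* 12, 1999.

[15] P. Lévy, Systèmes markoviens et stationnaires. Cas dénombrable, *Ann. Sci. École Norm. Sup.* 68, 1951.

[16] M. Beiglböck, G. Lowther, G. Pammer, and W. Schachermayer, Faking Brownian motion with continuous Markov martingales, *Finance Stoch.* 28, 2024.

[17] O. Kallenberg, *Probabilistic Symmetries and Invariance Principles*, Springer, 2005.

[18] M. Sharpe, Zeroes of infinitely divisible densities, *Ann. Math. Statist.* 40, 1969.

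[19] H. Furstenberg, Ergodic fractal measures and dimension conservation, *Ergodic Theory Dynam. Systems* 28, 2008.

[20] D. Tanny, A zero-one law for stationary sequences, *Z. Wahrsch. Verw. Gebiete* 30, 1974.

[21] H. Federer, *Geometric Measure Theory*, Springer, 1969.
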